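\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Deltab}{\mathbf{\Delta}}
\newcommand{\Pib}{\mathbf{\Pi}}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\D}{\mathbf D}
\newcommand{\Gb}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\K}{\mathbf K}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\zero}{\mathbf 0}
\newcommand{\E}{\mathbb E}
\newcommand{\range}{\mathrm{range}}

\title{A Short Proof of Perfect Parallelization for\\ Mini-Batch SGD with Classical Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
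\maketitle

\begin{abstract}
Classical momentum lets stochastic gradient descent turn larger mini-batches into fewer iterations. Garg and Derezi\'nski made this precise for quadratics in the interpolation regime: with condition number $\kappa$ and mini-batch size $m$, heavy ball and Nesterov momentum both converge in $\tilde O(\kappa/m+\sqrt\kappa)$ steps. Their argument is a long spectral analysis of a product of non-symmetric random matrices. In this work, we derive their theorem in about a page from one identity, obtained by completing a square in two ways. The proof computes no eigenvalues of the transition matrix and covers all momentum variants at once. It also lowers the polynomial factor in the error bound from $t^3$ to $t^2$, which is optimal. A short refinement extends the guarantee to the momentum parameter $\beta=1-1/m$ used in their experiments.
\end{abstract}

\section{Introduction}
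Many tasks in machine learning and numerical linear algebra take the form
\begin{align*}
\min_{\w\in\mathbb R^d}\ \E_{\xi\sim\mathcal D}\big[f(\w;\xi)\big].
\end{align*}
We are interested in the case where the functions $f(\cdot;\xi)$ are smooth convex quadratics with a common minimizer, known as the \emph{interpolation regime}. Here, Stochastic Gradient Descent (SGD) reaches accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ steps, where $\kappa$ is a stochastic condition number. In practice, one averages $m$ stochastic gradients into a vector $\mathbf g(\w_t)$ and adds a momentum term:
\begin{align*}
\w_{t+1}=\w_t-\alpha\,\mathbf g(\w_t)+\beta\,(\w_t-\w_{t-1}).
\end{align*}
This is Polyak's Heavy Ball Momentum (HBM, \cite{polyak}). Nesterov's Accelerated Gradient (NAG, \cite{nesterov}) is a close variant.

Early guarantees for these methods gave either no acceleration of the mean squared error \cite{loizou} or acceleration only for very large mini-batches \cite{bollapragada}. Recently, Garg and Derezi\'nski \cite{gd} obtained the iteration complexity $O((\kappa/m+\sqrt\kappa)\log(\kappa/\epsilon))$ for every $m$, for both HBM and NAG. The total number of gradients therefore stays essentially fixed as $m$ grows to $\sqrt\kappa$, which they call \emph{perfect parallelization}. The statement is simple, but its proof is long and delicate.

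\subsection{Our contributions}
We give a short, self-contained proof of the main theorem of \cite{gd}, based on one comparison:
\begin{center}
\emph{In a suitable energy, momentum dissipates at a rate proportional to $1-\beta$,\\ while the noise adds at a rate proportional to $1/m$.}
\end{center}
\textbf{Main result.} We recover the theorem for all mini-batch sizes and all variants between HBM and NAG, with no further assumptions (Theorem~\ref{t:main}). Our bound has the factor $t^2$ in place of $t^3$, and it allows any $\beta\in[0,1-15/m]$, where the analysis of \cite{gd} needs $\beta\le 1-76800/m$.

\medskip\noindent
\textbf{Extension.} The experiments in \cite{gd} use $\beta=1-1/m$, which lies outside both ranges. Reweighting our energy covers this choice as well (Theorem~\ref{t:sharp} in Appendix~\ref{s:sharp}). The main proof does not depend on this extension.

\subsection{Overview of our techniques}
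\paragraph{Limitations of prior approaches.}
In \cite{bollapragada,gd}, the error is written as a product of random transition matrices and controlled through the eigenvalues of their mean. These eigenvalues may be real, complex or repeated, and each possibility needs its own estimates. The proof in \cite{gd} reduces the mean to $2\times2$ blocks, bounds their spectral radii, and passes to norms of powers by Schur decomposition. It then derives a recursion involving all earlier second moments and unfolds it through a five-way case analysis, which is written out for the two endpoints HBM and NAG. Moreover, except for HBM, consecutive transition matrices in \cite{gd} share a mini-batch. Their second-moment recursion does not account for this dependence.

\paragraph{Our approach.}
We follow one scalar quantity through one step of the process.

\medskip
\textbf{1.~Rate: \textit{Rescaling the iterates}.} We divide the $t$-th iterate by $\rho^t$, where $\rho$ is the rate we are aiming for. It then suffices to find an energy that does not increase in expectation. We store the previous gradient step in the state, so that each update involves only a fresh mini-batch.

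\medskip
\textbf{2.~Stability: \textit{An exact energy identity}.} The mean update has the form $(\x,\y)\mapsto(\A\x-\y,\B\x)$. For such a map, an explicit quadratic energy drops by an amount that depends on $\x$ alone and splits into three simple factors (Lemma~\ref{l:energy}). The noise also depends on $\x$ alone, so the two can be compared directly.

\section{Further related work}
We know of no proof of the theorem other than that of \cite{gd}, whose framework builds on \cite{dd}. With single samples, classical momentum need not improve on SGD \cite{kidambi}. The role of the mini-batch size has also been studied under more specific models of the data or the noise, using high-dimensional limits \cite{lee}, generating functions \cite{velikanov} and renewal equations \cite{wang}. Stability conditions that tie $1-\beta$ to the batch size appear in \cite{velikanov,andreyev,wang}. For Gaussian covariates, \cite{morwani} prove lower bounds that limit the speed-up of HBM at each batch size.

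The ingredients of our proof are classical. Quadratic Lyapunov functions and exponential weights are standard tools for momentum methods \cite{lessard,wilson}. A recent example for stochastic NAG is \cite{wu}, whose explicit energy applies beyond quadratics but needs a step size of order $(1-\beta)^2$. In one dimension, our energy is the normalized Schur--Cohn form of a quadratic polynomial, whose use as a Lyapunov function goes back to \cite{kalman,parks}. Its cross coefficient is, up to sign, a reflection coefficient of a lattice filter \cite{markel}. Up to scaling, our state is the usual pair of sequences in Nesterov's method, and it is also used in \cite{morwani}. What we add is the observation that this form, applied to the rescaled process, absorbs the mini-batch noise over the whole spectrum at once.

\section{Stochastic momentum acceleration framework}\label{s:framework}
\paragraph{Notation.}
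We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the Euclidean norm, and $\lambda_{\min}^+$ for the smallest positive eigenvalue of a nonzero positive semidefinite (psd) matrix. Commuting symmetric matrices share an eigenbasis, so inequalities between commuting psd matrices can be multiplied like inequalities between nonnegative numbers.

\paragraph{Stochastic contraction process.}
We work in the setting of \cite{gd}.

\begin{definition}\label{d:contraction}
Let $\alpha\in(0,1]$, and let $\Pib_0,\Pib_1,\dots$ be independent random symmetric $d\times d$ matrices with $\zero\preceq\Pib_t\preceq\I$ and common mean $\bar\Pib\ne\zero$. The maps $\mathcal A_t(\Deltab;\alpha)=(\I-\alpha\Pib_t)\Deltab$ form a stochastic contraction process with average rate $\bar\Pib$ and condition number $\kappa=1/(\alpha\lambda^+_{\min}(\bar\Pib))$. Its mini-batch version $\mathcal A_t^{[m]}$ uses, in place of $\Pib_t$, the average $\Pib_t^{[m]}$ of $m$ independent copies of $\Pib_t$.
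\end{definition}

For SGD, $\Deltab$ is the error vector and $\Pib_t$ is the normalized Hessian of the sampled function. Randomized Kaczmarz and coordinate descent are further examples \cite{gd}.

\begin{remark}
The condition number is printed in \cite{gd} as $\alpha/\lambda_{\min}^+(\bar\Pib)$. This agrees with ours at $\alpha=1$, the case they analyze, and their reduction to that case yields our formula. The printed one is a misprint: for $d=1$ and $\Pib_t=\alpha$ it equals $1$, although the contraction factor $1-\alpha^2$ can be arbitrarily close to $1$. We omit the trivial case $\alpha=0$, where $\kappa=\infty$.
\end{remark}

\paragraph{Stochastic momentum process.}
A parameter $\omega$ interpolates between HBM ($\omega=0$) and NAG ($\omega=\alpha$).

\begin{definition}\label{d:momentum}
Let $\beta\ge0$, $\omega\in[0,\alpha]$, $\Deltab_0\in\range(\bar\Pib)$ and $\Deltab_{-1}=\zero$. The stochastic momentum process with mini-batch size $m$ is
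\begin{align}
\Deltab_{t+1}=\mathcal A^{[m]}_t(\Deltab_t;\alpha)+\beta\Big[\mathcal A^{[m]}_t(\Deltab_t;\omega)-\mathcal A^{[m]}_{t-1}(\Deltab_{t-1};\omega)\Big],\qquad t\ge0,\label{e:process}
\end{align}
where the last term is zero at $t=0$.
\end{definition}

\paragraph{Effect of mini-batching.}
We use three standard facts, also noted in \cite{gd}. Their proofs take a few lines and are given in Appendix~\ref{s:omitted}.

\begin{proposition}\label{p:basic}
In the above setting:
\begin{enumerate}
\item[(a)] almost surely, $\Pib_t^{[m]}$ maps into $\range(\bar\Pib)$, so every $\Deltab_t$ lies in this subspace;
\item[(b)] $\E\big[(\Pib_t^{[m]}-\bar\Pib)^2\big]\preceq\frac1m\bar\Pib(\I-\bar\Pib)\preceq\frac1m\bar\Pib$;
\item[(c)] if $\beta=0$, then $\E\|\Deltab_t\|^2\le(1-1/\kappa)^t\|\Deltab_0\|^2$.
\end{enumerate}
\end{proposition}

\section{Main result}
The following is Theorem~1 of \cite{gd}, with explicit constants and with $t^2$ in place of $t^3$.

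\begin{theorem}\label{t:main}
Fix any $c_1\ge30$ and $c_2>0$, and set $c=\frac14\min\{\frac2{c_1},\frac{2c_2}{c_1},\frac{c_1}{2c_2}\}$. Let $\{\Deltab_t\}$ be a stochastic momentum process with any $m\ge1$, any $\omega\in[0,\alpha]$, and
\begin{align*}
\beta=\begin{cases}
0&\text{if }\ m\le c_1,\\
1-\frac{c_1}{2m}&\text{if }\ m\in[c_1,c_2\sqrt\kappa],\\
1-\frac{c_1}{2c_2\sqrt\kappa}&\text{if }\ m\ge c_2\sqrt\kappa.
\end{cases}
\end{align*}
Then, for every $t\ge1$,
\begin{align*}
\E\|\Deltab_t\|^2\le4t^2\bigg(1-c\min\Big\{\frac m\kappa,\frac1{\sqrt\kappa}\Big\}\bigg)^t\|\Deltab_0\|^2.
\end{align*}
\end{theorem}

One may take $c_1=30$ and $c_2=15$, or the values $c_1=153600$ and $c_2=c_1/3$ from \cite{gd}. Where two cases overlap, either may be used. A negative value of $\beta$, which is possible only if $c_2<c_1/2$, is read as $0$. We deduce Theorem~\ref{t:main} from a bound for a general momentum parameter.

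\begin{theorem}[General result]\label{t:general}
Let $\beta=1-1/\phi$ with $1\le\phi\le m/15$, and let $\delta=\frac14\min\{\phi/\kappa,1/\phi\}$. Then, for every $\omega\in[0,\alpha]$ and $t\ge0$,
\begin{align*}
\E\|\Deltab_t\|^2\le\min\{t+1,2\phi\}^2\,(1-\delta)^{2t}\,\|\Deltab_0\|^2.
\end{align*}
\end{theorem}

\begin{remark}
For $m\ge15$ and $\phi=\min\{m/15,\sqrt\kappa\}$, relative error $\epsilon$ is reached in $O((\kappa/m+\sqrt\kappa)\log(2\phi/\epsilon))$ iterations.
\end{remark}

\begin{remark}
The factor $(t+1)^2$ cannot be improved. Take $d=\alpha=1$, $\Pib_t=1/\kappa$, $\phi=\sqrt\kappa$ and $m\ge15\phi$, and let $\kappa\to\infty$ with $t$ fixed. Then \eqref{e:process} tends to $\Deltab_{t+1}=2\Deltab_t-\Deltab_{t-1}$, so $\Deltab_t\to(t+1)\Deltab_0$, while $\delta\to0$.
\end{remark}

\subsection{The energy identity}

\begin{lemma}[Energy identity]\label{l:energy}
Let $\A,\B$ be commuting psd matrices, let $\K=(\I+\B)^{-1}\A$, and define
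\begin{align*}
V(\x,\y)=\|\x\|^2+\|\y\|^2-2\,\x^\top\K\y.
\end{align*}
Then
\begin{align*}
V(\A\x-\y,\B\x)=V(\x,\y)-\x^\top\D\x,\qquad\text{where}\quad\D=(\I-\B)(\I+\B-\A)(\I+\K).
\end{align*}
\end{lemma}
\begin{proof}
The matrix $\K$ is psd and commutes with $\A$ and $\B$. Completing the square in either variable gives
\begin{align}
V(\x,\y)=\|\x-\K\y\|^2+\y^\top(\I-\K^2)\y=\|\K\x-\y\|^2+\x^\top(\I-\K^2)\x.\label{e:squares}
\end{align}
Since $\A-\K\B=\K$, the first expression yields
\begin{align*}
V(\A\x-\y,\B\x)=\|\K\x-\y\|^2+\x^\top\B^2(\I-\K^2)\x.
\end{align*}
Subtracting this from the second leaves $\x^\top(\I-\B^2)(\I-\K^2)\x$. This equals $\x^\top\D\x$ because $(\I+\B)(\I-\K)=\I+\B-\A$.
\end{proof}

\subsection{Proof of Theorem \ref{t:general}}\label{s:proof}
Replacing $(\Pib_t,\alpha,\omega)$ by $(\alpha\Pib_t,1,\omega/\alpha)$ changes neither the iterates nor $\kappa$, so we take $\alpha=1$. By Proposition~\ref{p:basic}(a) we may restrict to $\range(\bar\Pib)$, where $\frac1\kappa\I\preceq\bar\Pib\preceq\I$. From now on, $\Pib_t$ stands for $\Pib_t^{[m]}$. Let $\rho=1-\delta\ge3/4$. The choice of $\delta$ ensures that
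\begin{align}
\rho^2-\beta\ \ge\ \frac1\phi-2\delta\ \ge\ \frac1{2\phi}\qquad\text{and}\qquad\frac{\delta}{\rho\phi}\le\frac1{3\kappa}.\label{e:delta}
\end{align}

\paragraph{Step 1: Rescaling.}
Define
\begin{align*}
\x_t=\rho^{-t}\Deltab_t,\qquad\y_0=\zero,\qquad\y_{t+1}=\frac\beta{\rho^2}(\I-\omega\Pib_t)\x_t.
\end{align*}
Dividing \eqref{e:process} by $\rho^{t+1}$ gives $\x_{t+1}=\frac1\rho(\I-\Pib_t)\x_t+\rho\,\y_{t+1}-\y_t$. Separating out the noise $\z_t=(\bar\Pib-\Pib_t)\x_t$, we get
\begin{align}
(\x_{t+1},\y_{t+1})=(\A\x_t-\y_t,\ \B\x_t)+(p\,\z_t,\ q\,\z_t),\label{e:update}
\end{align}
where
\begin{align*}
\B=\frac\beta{\rho^2}(\I-\omega\bar\Pib),\qquad\A=\frac1\rho(\I-\bar\Pib)+\rho\B,\qquad p=\frac{1+\beta\omega}\rho,\qquad q=\frac{\beta\omega}{\rho^2}.
\end{align*}
Both $\A$ and $\B$ are psd functions of $\bar\Pib$. Take $\K$, $\D$ and $V$ from Lemma~\ref{l:energy}, and let $V_t=V(\x_t,\y_t)$.

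\paragraph{Step 2: Dissipation.}
From $\frac\beta\rho(\I-\bar\Pib)\preceq\B\preceq\frac\beta{\rho^2}\I$ and \eqref{e:delta}, we have $\I-\B\succeq\frac1{2\phi\rho^2}\I$ and
\begin{align}
\I+\B-\A\ =\ \bar\Pib-\frac\delta\rho(\I-\bar\Pib)+\delta\B\ \succeq\ \bar\Pib-\frac\delta{\rho\phi}\I\ \succeq\ \frac23\bar\Pib.\label{e:gap}
\end{align}
It follows that $\zero\preceq\K\preceq\I$ and $\D\succeq\frac1{3\phi\rho^2}\bar\Pib$.

\paragraph{Step 3: Noise.}
Let $\E_t$ denote expectation given $\Pib_0,\dots,\Pib_{t-1}$, which determine $(\x_t,\y_t)$. Then $\E_t\z_t=\zero$, and $\E_t\|\z_t\|^2\le\frac1m\x_t^\top\bar\Pib\x_t$ by Proposition~\ref{p:basic}(b). Since $\K\succeq\zero$, $0\le p\le2/\rho$ and $0\le q\le1$,
\begin{align*}
V(p\z_t,q\z_t)\le(p^2+q^2)\|\z_t\|^2\le\frac5{\rho^2}\|\z_t\|^2.
\end{align*}
Now apply the quadratic form $V$ to \eqref{e:update}. The cross term has mean zero, so Lemma~\ref{l:energy} and $m\ge15\phi$ give
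\begin{align}
\E_tV_{t+1}=V_t-\x_t^\top\D\x_t+\E_tV(p\z_t,q\z_t)\le V_t-\frac1{\rho^2}\Big(\frac1{3\phi}-\frac5m\Big)\x_t^\top\bar\Pib\x_t\le V_t.\label{e:drift}
\end{align}
Hence $\E V_t\le V_0=\|\Deltab_0\|^2$ for all $t$.

\paragraph{Step 4: From energy to error.}
By \eqref{e:squares} and $\zero\preceq\K\preceq\I$, we have $\|\x_t-\K\y_t\|^2\le V_t$. Also, $\beta/\rho^2\le1-\frac1{2\phi}$ by \eqref{e:delta}. So for $t\ge1$,
\begin{align*}
\|\x_t\|\le\sqrt{V_t}+\|\y_t\|\le\sqrt{V_t}+\Big(1-\frac1{2\phi}\Big)\|\x_{t-1}\|.
\end{align*}
Taking $L^2$ norms and iterating,
\begin{align*}
\big(\E\|\x_t\|^2\big)^{1/2}\le\sum_{j=0}^t\Big(1-\frac1{2\phi}\Big)^j\|\Deltab_0\|\le\min\{t+1,2\phi\}\,\|\Deltab_0\|.
\end{align*}
Since $\Deltab_t=\rho^t\x_t$, this is the claim.\qed

\subsection{Proof of Theorem \ref{t:main}}
Let $\tau=\min\{m/\kappa,1/\sqrt\kappa\}$. Suppose first that $\beta$ is set to $0$, either because $m\le c_1$ or because $\sqrt\kappa<c_1/(2c_2)$. In both cases $1/\kappa\ge c\tau$, and Proposition~\ref{p:basic}(c) gives the bound. Otherwise $\beta=1-1/\phi$, where
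\begin{align*}
1\le\phi=\frac2{c_1}\min\{m,c_2\sqrt\kappa\}\le\frac m{15}.
\end{align*}
Both $\phi/\kappa$ and $1/\phi$ are then at least $4c\tau$, so Theorem~\ref{t:general} applies with $\delta\ge c\tau$. Finally, $(t+1)^2\le4t^2$ for $t\ge1$.\qed

\section{Conclusions}
Perfect parallelization follows from a one-step energy balance. The noise requires $1/(1-\beta)=O(m)$, and the rescaling permits a rate of order $\min\{1/(\kappa(1-\beta)),\,1-\beta\}$. Optimizing over $\beta$ gives both the linear speed-up in $m$ and its saturation at $m\approx\sqrt\kappa$.

\begin{thebibliography}{99}
\bibitem{andreyev} A.~Andreyev, A.~Ananthkumar, M.~Walden, T.~Poggio, and P.~Beneventano. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108, 2026.
\bibitem{bollapragada} R.~Bollapragada, T.~Chen, and R.~Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553, 2022.
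\bibitem{dd} M.~Derezi\'nski and X.~Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026.
\bibitem{gd} S.~Garg and M.~Derezi\'nski. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.
\bibitem{kalman} R.~E. Kalman and J.~E. Bertram. Control system analysis and design via the ``second method'' of Lyapunov: II. Discrete-time systems. \emph{Journal of Basic Engineering}, 82(2), 1960.
\bibitem{kidambi} R.~Kidambi, P.~Netrapalli, P.~Jain, and S.~Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. In \emph{Information Theory and Applications Workshop}, 2018.
\bibitem{lee} K.~Lee, A.~N. Cheng, C.~Paquette, and E.~Paquette. Trajectory of mini-batch momentum: Batch size saturation and convergence in high dimensions. In \emph{Advances in Neural Information Processing Systems 35}, 2022.
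\bibitem{lessard} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26(1), 2016.
\bibitem{loizou} N.~Loizou and P.~Richt\'arik. Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. \emph{Computational Optimization and Applications}, 77, 2020.
\bibitem{markel} J.~D. Markel and A.~H. Gray. \emph{Linear Prediction of Speech}. Springer, 1976.
\bibitem{morwani} D.~Morwani, A.~Meterez, P.~Nair, and S.~Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.
\bibitem{nesterov} Y.~Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. \emph{Doklady Akademii Nauk SSSR}, 269, 1983.
\bibitem{parks} P.~C. Parks. Liapunov and the Schur--Cohn stability criterion. \emph{IEEE Transactions on Automatic Control}, 9, 1964.
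\bibitem{polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 4(5), 1964.
\bibitem{velikanov} M.~Velikanov, D.~Kuznedelev, and D.~Yarotsky. A view of mini-batch SGD via generating functions: Conditions of convergence, phase transitions, benefit from negative momenta. arXiv:2206.11124, 2022.
\bibitem{wang} J.-N. Wang, Z.~Huang, K.~Li, Z.~Wang, and L.~Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.
\bibitem{wilson} A.~C. Wilson, B.~Recht, and M.~I. Jordan. A Lyapunov analysis of momentum methods in optimization. arXiv:1611.02635, 2016.
\bibitem{wu} W.~B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303, 2026.
\end{thebibliography}

\appendix
\section{Convergence with momentum parameter \texorpdfstring{$1-1/m$}{1-1/m}}\label{s:sharp}
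Step~3 bounds the effect of the noise by its worst value over all directions. If we instead normalize the energy in each eigendirection of $\bar\Pib$, the constant $15$ drops to $1$.

\begin{theorem}\label{t:sharp}
Let $\beta=1-1/\phi$ with $1\le\phi\le m$, and let $\delta=\frac18\min\{\phi/\kappa,1/\phi\}$. Then, for every $\omega\in[0,\alpha]$ and $t\ge0$,
\begin{align*}
\E\|\Deltab_t\|^2\le12\min\{t+1,2\phi\}^2\,(1-\delta)^{2t}\,\|\Deltab_0\|^2.
\end{align*}
In particular, for $m\le\sqrt\kappa$ the choice $\beta=1-1/m$ gives $\delta=m/(8\kappa)$.
\end{theorem}
\begin{proof}
Repeat the reductions and Steps 1 and 2 of Section~\ref{s:proof} with the new $\delta$. Now $\rho\ge7/8$, and the computations in \eqref{e:delta} and \eqref{e:gap} give
\begin{align}
\rho^2-\beta\ge\frac3{4\phi},\qquad\frac\delta\rho\le\frac1{7\phi},\qquad(\I+\B)(\I-\K)\succeq\frac67\bar\Pib.\label{e:better}
\end{align}
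Let $\Gb=(p-q)^2\I+2pq(\I-\K)$, so that $V(p\z,q\z)=\z^\top\Gb\z$. Writing $s=\beta\omega$, we have $p-q=(\rho-\delta s)/\rho^2\in[\frac34,\frac1\rho]$. Therefore $\frac9{16}\I\preceq\Gb\preceq\frac5{\rho^2}\I\preceq\frac{27}4\I$.

Define $W_t=V(\Gb^{-1/2}\x_t,\Gb^{-1/2}\y_t)$. Since $\Gb$ commutes with $\A$ and $\B$, the equality in \eqref{e:drift} becomes
\begin{align*}
\E_tW_{t+1}=W_t-\x_t^\top\Gb^{-1}\D\x_t+\E_t\|\z_t\|^2.
\end{align*}
By Proposition~\ref{p:basic}(b) and $\phi\le m$, the right side is at most $W_t$ provided that
\begin{align}
\frac1\phi\,\lambda(1-\lambda)\,g\le(1-b^2)(1-k^2)\label{e:scalar}
\end{align}
for each eigenvalue $\lambda$ of $\bar\Pib$. Here $a,b,k,g$ denote the corresponding eigenvalues of $\A,\B,\K,\Gb$.

To check \eqref{e:scalar}, note first that
\begin{align*}
a\ge(1-\lambda)\Big(\frac1\rho+\rho b\Big)=(1-\lambda)\Big(1+b+\delta\Big(\frac1\rho-b\Big)\Big)\ge(1-\lambda)(1+b).
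\end{align*}
Thus $1-\lambda\le k\le(1+k)/2$. Next, the last bound in \eqref{e:better} gives
\begin{align*}
\lambda g\le\frac\lambda{\rho^2}+2pq\lambda(1-k)\le(1+b)(1-k)\Big(\frac7{6\rho^2}+2pq\lambda\Big).
\end{align*}
Multiplying these two bounds, we see that \eqref{e:scalar} follows from $\frac1\phi\big(\frac7{12}+\rho^2pq\lambda\big)\le\rho^2(1-b)$. Since $\rho^2pq=s(1+s)/\rho$ and $(1+s)/\phi\le1-\beta^2\le1$, we indeed have
\begin{align*}
\frac1\phi\Big(\frac7{12}+\rho^2pq\lambda\Big)\le\frac7{12\phi}+\frac{s\lambda}\rho\le\frac7{12\phi}+\frac1{7\phi}+s\lambda\le\rho^2-\beta+s\lambda=\rho^2(1-b).
\end{align*}
Here we used $1/\rho=1+\delta/\rho$, \eqref{e:better}, and $\frac7{12}+\frac17<\frac34$.

Hence $\E W_t\le W_0\le\frac{16}9\|\Deltab_0\|^2$. In an eigenbasis of $\bar\Pib$, the energy $V_t$ is a sum of nonnegative terms, and $W_t$ divides each term by its $g\le\frac{27}4$. So $\E V_t\le\frac{27}4\E W_t\le12\|\Deltab_0\|^2$, and Step~4 completes the proof.
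\end{proof}

\begin{remark}
The range $\phi\le m$ is within a factor of two of the best possible, in line with the stability conditions in \cite{velikanov,andreyev,wang}. Suppose $\phi>2m$. Take $d=\alpha=1$ and $\omega=0$, and let each sample of $\Pib_t$ be Bernoulli with mean $\lambda=1-2m/\phi$. With $\rho=1$ we have $\D\le2\lambda/\phi=\lambda(1-\lambda)/m$, so the equality in \eqref{e:drift} shows that $\E V_t$ never decreases. Thus $\E\|\Deltab_t\|^2$ does not tend to zero unless $\Deltab_0=\zero$.
\end{remark}

\section{Proofs omitted from Section \ref{s:framework}}\label{s:omitted}
\paragraph{Proof of Proposition \ref{p:basic}.}
(a) If $\bar\Pib\x=\zero$, then the nonnegative variable $\x^\top\Pib_t^{[m]}\x$ has mean zero, so $\Pib_t^{[m]}\x=\zero$ almost surely. Apply this to a basis of $\ker\bar\Pib$ and take orthogonal complements.

(b) By independence of the $m$ copies and $\Pib_t^2\preceq\Pib_t$,
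\begin{align*}
\E\big[(\Pib_t^{[m]}-\bar\Pib)^2\big]=\tfrac1m\big(\E[\Pib_t^2]-\bar\Pib^2\big)\preceq\tfrac1m\big(\bar\Pib-\bar\Pib^2\big).
\end{align*}

(c) Since $(\I-\alpha\Pib_t^{[m]})^2\preceq\I-\alpha\Pib_t^{[m]}$, part (a) gives
\begin{align*}
\E\big[\|\Deltab_{t+1}\|^2\mid\Deltab_t\big]\le\Deltab_t^\top(\I-\alpha\bar\Pib)\Deltab_t\le(1-1/\kappa)\|\Deltab_t\|^2.
\end{align*}
Taking expectations and iterating proves the claim.\qed

\end{document}
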